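# A 3-NODE NEURAL NETWORK WITH BOOLEAN INPUTS IS HARD TO TRAIN EVEN WITH POLYNOMIALLY MANY EXTRA NODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum and Rivest proved that it is NP-complete to fit a network of three linear threshold nodes to examples on $n$ Boolean inputs. We show that examples consistent with this network remain NP-hard to fit, under randomized reductions, when the trainer may use a two-layer network with $n^c$ hidden nodes, for any constant $c$. The hidden weights are unrestricted, and the output weights may be any integers bounded by a fixed polynomial. Earlier results allowed a constant number of hidden nodes, or $n^{o(1)}$ of them under an AND output. We also determine the time needed to train the 3-node network itself. Under the Exponential Time Hypothesis, exhaustive search is optimal up to a constant factor in the exponent, and the worst-case time is $2^{\Theta(n^2)}$.

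**Keywords:** Neural networks, NP-hardness, overparameterization, Boolean inputs, threshold circuits, gap amplification.

## 1 INTRODUCTION

When a network is difficult to train, the usual remedy is to enlarge it. The theorem of Blum and Rivest (1992) does not exclude this remedy. It concerns a network with exactly two hidden nodes, and says nothing about a trainer who is given the same examples and $n^{10}$ hidden nodes.

For Boolean inputs, the question changes character once there are more hidden nodes than inputs. The hidden layer can then copy the entire input, so one cannot argue that it discards the information needed to find the label. A hardness proof must instead contain a circuit lower bound. We give such a proof for two-layer networks of every polynomial width, provided the output weights are polynomially bounded.

### 1.1 Previous work

Megiddo (1988) proved that separation by two hyperplanes is NP-complete for rational inputs. Blum and Rivest obtained hardness for Boolean inputs. Alekhnovich et al. (2008) allowed the trainer an AND of any constant number of hidden nodes. Combining their reduction with the coloring theorem of Khot and Saket (2014) raises this number to $2^{(\log n)^{\Omega(1)}}$, still $n^{o(1)}$, under quasi-polynomial reductions.

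Khot and Saket (2008) showed, for real inputs, that it is hard to beat chance by a constant with any function of a constant number of hidden nodes. Ghoshal and Saket (2021) proved this for Boolean inputs. Theirs is the closest earlier result to our main theorem.

Hardness results for unrestricted hypotheses require the network that generates the data to have a growing number of hidden nodes (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024). For two hidden nodes, Bun and Juvekar (2026) show that a perceptron on features *fixed in advance* needs $2^{\Omega(\sqrt n)}$ features. This does not restrict hidden nodes chosen after seeing the data. Learning algorithms with time $2^{\tilde O(\sqrt n)}$ are given by Alman, Patel and Servedio (2026) and Lu (2026).

As for running time, the Blum–Rivest reduction gives a lower bound of $2^{\Omega(n)}$ under the Exponential Time Hypothesis. Giannopoulos, Knauer and Rote (2009) obtain $m^{\Omega(n)}$ for $m$ points with $n$ real coordinates. Writing those coordinates in binary loses the gain.

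### 1.2 Our results

Theorem 1 raises the number of hidden nodes to any polynomial. It does so by constructing Boolean training sets on which every threshold node has correlation below any prescribed inverse polynomial. Theorem 3 gives the optimal running time of the original problem as a function of the number of examples.

Theorem 1 has two limitations: its reduction is randomized, and it bounds the output weights. It also holds for data generated with an XOR output node, and there the weight bound is necessary (Section 5). We do not settle learnability by unrestricted hypotheses.

Several tools are borrowed. Signed weights on the labels of a constraint system go back to Arora et al. (1997). Our functionals are the designs of Nullstellensatz proof complexity (Buss, 1998), and Guruswami, Ren and Tang (2026) use related moment constructions. Composing a small function to separate degree from other measures follows Nisan and Wigderson (1995). The function we compose is due to Ambainis (2006), and O'Donnell et al. (2014) studied how hard it is to make constant. The passage from correlations to two-layer networks is the discriminator argument of Hajnal et al. (1993), applied to a two-party split as in Goldmann, Håstad and Razborov (1992).

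## 2 THE NETWORKS AND THE TRAINING PROBLEM

A *training set* is a list of points of $\{0,1\}^n$ with labels $y=\pm1$. A *threshold node* outputs $+1$ if a real linear function of its inputs exceeds a real threshold, and $-1$ otherwise. The *correlation* of a function $h$ with a training set is the absolute value of the average of $yh$.

**Definition 1** *A* two-layer network *has threshold nodes $h_1,\dots,h_r$ reading the inputs, and outputs $+1$ exactly when $\sum_j\alpha_jh_j>\theta$, where the $\alpha_j$ are integers. Its* output weight *is $\sum_j|\alpha_j|$.*

The *3-Node Network* is the case $r=2$. Following Blum and Rivest, *3NX* denotes two hidden nodes under an XOR output. A network *fits* a training set if it produces every label correctly.

We write $[E]$ for the 0/1 indicator of a statement $E$. Lists may contain repetitions, and random choices from them are uniform. Formulas are assumed sufficiently long, as can be arranged by padding.

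## 3 EXTRA HIDDEN NODES DO NOT MAKE TRAINING EASY

**Theorem 1** *For every integer $c\ge1$ there is a randomized polynomial-time reduction from a Boolean formula $\varphi$ to a training set on $n\ge|\varphi|$ Boolean inputs with the following properties.*

*(a) If $\varphi$ is satisfiable, the 3-Node Network with AND output always fits the set, and so does 3NX.*

*(b) Otherwise, with probability at least $2/3$, every $\pm1$-valued function of $c$ threshold nodes has correlation at most $n^{-c-1}$ with the set, and no two-layer network of output weight at most $n^c$ fits it.*

The idea is as follows. An example has two halves, one for each hidden node. Each half carries the label as a small signal, buried in large noise drawn from a subspace. A satisfying assignment gives a weight vector that is blind to the noise in one half, and which half this is varies with the example. In the other half it sees positive noise. One hidden node therefore outputs the label, the other outputs $+1$, and their AND is correct. If there is no satisfying assignment, every weight vector that sees the signal almost always sees the noise too.

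### 3.1 A geometric problem

The following theorem, proved in Section 4, supplies the subspaces. Let $e$ denote the first unit vector.

**Theorem 2** *For every integer $K\ge1$ there is a polynomial-time reduction from $\varphi$ to a dimension $N\ge|\varphi|$ and pairs $(A_i^0,A_i^1)$, $i\in I$. Each $A_i^b$ consists of at most $N$ vectors of $\mathbb Z^N$, with entries at most $N$ in absolute value. Moreover:*

*(a) If $\varphi$ is satisfiable, there is $w\in\{0,1\}^N$ with $w\cdot e=1$ and $w\cdot a\in\{0,1\}$ for all listed vectors $a$. For each $i$, exactly one of $A_i^0,A_i^1$ is orthogonal to $w$.*

*(b) Otherwise, for each $b$ and each $J\subseteq I$ with $|J|>N^{-K}|I|$, the span of $\bigcup_{i\in J}A_i^b$ contains $e$.*

It matters that $K$ is arbitrary, so that the fraction in (b) can be far below the reciprocal of the dimension. Put $\Lambda=N^{2N+1}$.

**Lemma 1** *In case (b), fix $b$ and $\xi\in\mathbb R^N$ with $\xi\cdot e\ne0$. For all but an $N^{-K}$ fraction of $i$, some $a\in A_i^b$ has $|\xi\cdot a|\ge|\xi\cdot e|/\Lambda$.*

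**Proof:** Otherwise $e$ is a combination of at most $N$ independent listed vectors, each with $|\xi\cdot a|<|\xi\cdot e|/\Lambda$. By Cramer's rule the coefficients are at most $N!\,N^N\le N^{2N}$ in absolute value. Taking the inner product with $\xi$ gives $|\xi\cdot e|<|\xi\cdot e|$. ■

### 3.2 The examples

Apply Theorem 2 with $K=6c+6$, and set

$$R=N^{K+2},\quad T=NR,\quad M=7T\Lambda N^K,\quad X=3MN^2,\quad P=2NX.$$

An example is drawn as follows, with all choices independent.

1. Choose a label $y=\pm1$, an index $i\in I$, and $z^0,z^1\in\{0,\dots,R-1\}^N$.
2. For each $b$ and each $a\in A_i^b$, choose $\lambda_{b,a}\in\{M,\dots,2M-1\}$. Let $x=(x^0,x^1)$, where
$$x^b=yTe+z^b+\sum_{a\in A_i^b}\lambda_{b,a}\,a.$$
3. Choose $u$ in $U=\{X,\dots,X+P-1\}^{2N}$ and put $v=u+x$. The inputs of the example are the binary digits of $u$ and $v$.

The entries of $x$ are at most $X$ in absolute value, so $v$ lies in $V=\{0,\dots,P+2X-1\}^{2N}$. Each entry takes $O(N\log N)$ bits, and hence $N\le n\le N^3$.

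Step 3 is needed because a node reading digits can compute nonlinear functions of the numbers they represent. We will see that presenting $x$ as a random difference reduces such a node to Fourier characters of $x$.

### 3.3 The proof

Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The next two lemmas assume that $\varphi$ is unsatisfiable.

**Lemma 2** *For every $\xi=(\xi^0,\xi^1)\in[-\frac12,\frac12]^{2N}$, we have $|\mathbb E[y\,\chi(\xi\cdot x)]|\le2N^{-K}$.*

**Proof:** The expectation is a product of three factors of modulus at most 1, arising from $y$, from $z$, and from $(i,\lambda)$. We use the geometric-series bound: for $0<|t|\le\frac12$, the average of $\chi(tj)$ over $L$ consecutive integers $j$ has modulus at most $1/(2L|t|)$.

If some entry of $\xi$ exceeds $1/(2N^2)$ in absolute value, the factor from $z$ has modulus at most $N^2/R=N^{-K}$.

Otherwise $|\xi^b\cdot a|\le\frac12$ for every listed vector. Choose $b$ to maximize $\rho=|\xi^b\cdot e|$. The factor from $y$ has modulus

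$$|\sin(2\pi T(\xi^0+\xi^1)\cdot e)|\le\min(1,4\pi T\rho),$$

so we may assume $\rho>0$. By Lemma 1, for all but an $N^{-K}$ fraction of $i$, the average over one of the $\lambda_{b,a}$ has modulus at most $\Lambda/(2M\rho)$. The product therefore has modulus at most $N^{-K}+2\pi T\Lambda/M\le2N^{-K}$. ■

A *matching function* is one of the form $[g(u)=g'(v)]$, where $g$ and $g'$ are arbitrary maps into a common set. A product of matching functions is again a matching function.

**Lemma 3** *Every matching function $h$ satisfies $|\mathbb E[y\,h(u,v)]|\le6N^{-K}$.*

**Proof:** Let $U_t\subseteq U$ and $V_t\subseteq V$ be the sets on which $g$ and $g'$ take the value $t$. For a finite set $S$, write $\widehat S(\xi)=\sum_{s\in S}\chi(\xi\cdot s)$. For each possible $x$,

$$\mathbb E_u\,h(u,u+x)=\frac1{|U|}\sum_t\int\widehat{U_t}(\xi)\,\overline{\widehat{V_t}(\xi)}\,\chi(\xi\cdot x)\,d\xi,$$

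where the integral is over $[-\frac12,\frac12]^{2N}$. Multiply by $y$ and average over $(x,y)$. Lemma 2, Parseval's identity and the Cauchy–Schwarz inequality give

$$|\mathbb E[yh]|\le\frac{2N^{-K}}{|U|}\sum_t\sqrt{|U_t||V_t|}\le2N^{-K}\sqrt{|V|/|U|}.$$

Finally, $\sqrt{|V|/|U|}=(1+1/N)^N<3$. ■

**Proof of Theorem 1:** (a) Take $w$ from Theorem 2. Both $w\cdot x^0$ and $w\cdot x^1$ are linear functions of the input bits, and $0\le w\cdot z^b<T$. If $y=+1$, both are positive. If $y=-1$, the one whose list is orthogonal to $w$ is negative, and the other is at least $M-T>0$. The label is thus the AND of the tests $w\cdot x^0>0$ and $w\cdot x^1>0$. It is also the XOR of the tests $w\cdot x^0>0$ and $w\cdot x^1<0$.

(b) The event that a threshold node has a specified output can be written as $g(u)>g'(v)$ with $g,g'$ real-valued. Together these functions take at most $2\cdot2^{n/2}\le2^n$ values. Replacing values by their ranks, we may regard them as $n$-bit numbers.

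Now $g(u)>g'(v)$ holds exactly when, for some $k$, the first $k-1$ bits agree and the $k$th bits are 1 and 0. These $n$ events are disjoint. Each is a matching function: each side reports its first $k-1$ bits if its $k$th bit is as required, and otherwise reports a symbol used by that side alone.

A $\pm1$-valued function of $c$ nodes is therefore a signed sum of at most $(2n)^c$ matching functions. By Lemma 3, its correlation under our distribution is at most

$$6(2n)^cN^{-K}\le6\cdot2^c\,n^{-c-2}\le\tfrac12n^{-c-1}.$$

Let the training set consist of $n^{2c+5}$ independent examples. By Hoeffding's inequality, the sampling error for a given function exceeds $\frac12n^{-c-1}$ with probability at most $2\exp(-n^3/8)$. There are only $2^{O(n^2)}$ functions of $c$ threshold nodes on the cube, so a union bound proves the claim about correlations.

Suppose finally that a network of output weight $W\le n^c$ fits the set. We may take $\theta\in\mathbb Z+\frac12$ with $|\theta|\le W+\frac12$. Then $y(\sum_j\alpha_jh_j-\theta)\ge\frac12$ on every example. Constants are threshold functions, so averaging gives $\frac12\le(2W+\frac12)n^{-c-1}$. This is false for $n>5$. ■

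## 4 CONSTRUCTING THE SUBSPACES

We now prove Theorem 2. Each pair comes from a 0/1-valued polynomial $f$: one list contains multiples of $f$, and the other contains multiples of $1-f$. Every assignment annihilates one of the two.

Ordinary repetition reduces the fraction in Theorem 2(b), but increases the dimension at a comparable rate. We use instead a function of degree 8 that cannot be made constant by fixing fewer than 9 of its inputs.

### 4.1 The starting problem

We use three published results.

1. (Dinur et al., 2011.) For some constant $k$, satisfiability reduces in polynomial time to systems of $m\ge|\varphi|$ quadratic equations, each in at most $k$ variables, over a field of size $q=2^{\Theta(\sqrt{\log m})}$. A satisfiable formula gives a solvable system. Otherwise no assignment satisfies more than a $2/q$ fraction of the equations.
2. (Expander walks; Alon et al., 1995.) In time polynomial in $m$ and $\mu^{-t}$, one can list $t$-tuples from an $m$-element set so that every subset of density at most $\mu$ wholly contains at most a $(2\mu)^t$ fraction of the tuples. Every element begins some tuple.
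3. (Naor and Naor, 1993.) If $|\Sigma|$ is polynomial in $m$ and $L=\lceil\log_2m\rceil$, one can list in polynomial time maps $\psi:\Sigma\to\{0,1\}$ whose values at any $L$ distinct points are within variation distance $1/m$ of uniform.

Add dummy variables so that each equation has exactly $k$. Apply the second result to the equations with $\mu=q^{-1/2}$ and $t=\lceil\log m/\log q\rceil$, so that $(2\mu)^t\le m^{-1/3}$. Call the tuples *blocks*.

A block has $kt$ *slots*, one for each variable of each of its equations. A *setting* of the block gives each slot a field value. Let $\Sigma$ be the set of settings. Both $|\Sigma|$ and the number of blocks are polynomial in $m$.

Let $\Omega$ consist of all ways $\sigma$ to choose a setting $\sigma_v$ for every block $v$. A real function on $\Omega$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ blocks. These functions form a vector space $\mathcal P_D$, and we allow nonintegral $D$. The following functions of degree at most 1 are called *axioms*:

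- $[\sigma_v=a]$, whenever the setting $a$ violates an equation of $v$;
- $[o=\alpha]-[o'=\alpha]$, whenever slots $o,o'$ hold the same variable and $\alpha$ is a field value.

A solution of the system gives a point of $\Omega$ at which all axioms vanish.

### 4.2 Designs and costs

**Definition 2** *A* design of degree $D$ *is a linear functional $\xi$ on $\mathcal P_D$ with $\xi(1)\ne0$ and $\xi(pr)=0$ for every axiom $p$ and every $r\in\mathcal P_{D-1}$.*

If $\pi\in\mathcal P_d$ and $\xi(\pi)\ne0$, then $\xi_\pi(r)=\xi(\pi r)$ is a design of degree $D-d$.

**Definition 3** *Let $f:\Omega\to\{0,1\}$. Its cost, $\mathrm{cost}_{\xi,\tau}(f)$, is the least nonnegative integer $j<\tau$ such that, for each $b\in\{0,1\}$, some $r\in\mathcal P_j$ has $\xi([f=b]\,r)\ne0$. If there is no such integer, the cost is $\tau$.*

*A list $\mathcal F$ of such functions is* $(\tau,Q)$-good *if its members have degree at most $2^{-16}\tau$ and every design $\xi$ of degree $5\tau$ satisfies*

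$$\mathbb E_{f\in\mathcal F}\,Q^{\mathrm{cost}_{\xi,\tau}(f)}\le Q^{\tau/128}.$$

Let $\mathcal F_0$ list the functions $\psi(\sigma_v)$, over all blocks $v$ and all maps $\psi$ from the third result. Put $\tau_0=2^{16}$ and $Q_0=m^{1/(3\tau_0)}$.

**Lemma 4** *If $\varphi$ is unsatisfiable, then $\mathcal F_0$ is $(\tau_0,Q_0)$-good.*

**Proof:** Fix a design $\xi$. Call a setting $a$ of block $v$ *visible* if $\xi([\sigma_v=a]\,r)\ne0$ for some $r\in\mathcal P_1$. Call a value $\alpha$ of a variable visible if $\xi([o=\alpha]\,r)\ne0$ for some $r\in\mathcal P_1$, where $o$ is a slot holding that variable. By the axioms, the choice of $o$ is immaterial. Since $[o=\alpha]$ is a sum of indicators of settings, a block has at least as many visible settings as any of its variables has visible values.

Every equation has a solution made of visible values. To see this, take a block $v$ containing it. Since $\xi(1)\ne0$, some setting $a$ has $\xi([\sigma_v=a])\ne0$. By the axioms, $a$ satisfies the equation. Its values are visible, as witnessed by $r=[\sigma_v=a]$.

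Call an equation *short* if each of its variables has fewer than $L$ visible values. A random assignment of visible values satisfies each short equation with probability at least $L^{-k}$. The fraction of short equations is therefore at most $2L^k/q\le q^{-1/2}$. Hence all but an $m^{-1/3}$ fraction of the blocks contain an equation that is not short, and so have at least $L$ visible settings.

For such a block, $\psi$ takes both values on the visible settings with probability at least $1-3/m$. In that event $\psi(\sigma_v)$ has cost at most 2, using multipliers $[\sigma_v=a]\,r$. Thus

$$\mathbb E\,Q_0^{\mathrm{cost}}\le Q_0^2+4m^{-1/3}Q_0^{\tau_0}=Q_0^2+4\le Q_0^{\tau_0/128}.\qquad■$$

### 4.3 The gadget

Let $S$ be the function of four bits that is true when they are in nondecreasing or nonincreasing order. In $\pm1$ notation it is

$$\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_4z_1).$$

It stays nonconstant when any two inputs are fixed. If the free inputs are cyclically adjacent, their product survives. Otherwise their coefficients are, up to sign, half the sum and half the difference of the fixed inputs, and these cannot both vanish.

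Returning to 0/1 notation, define

$$F(z)=S\big(S(z_1,z_2,z_3,z_4),\,S(z_5,z_6,z_7,z_8),\,S(z_9,z_{10},z_{13},z_{14}),\,S(z_{11},z_{12},z_{15},z_{16})\big).$$

This polynomial has degree at most 4 and two further properties.

- (F1) It stays nonconstant when $z_1,\dots,z_{12}$ are fixed.
- (F2) It stays nonconstant when any set of at most eight inputs is fixed.

In either case, at least two inner copies of $S$ retain at least two free inputs each. Their outputs can be chosen freely, which suffices for the outer copy.

Given a list $\mathcal F$, let $\mathcal F'$ list the functions

$$G=F(s_1f_1,\dots,s_{16}f_{16})$$

over all choices of $s_1,f_1,\dots,s_{16},f_{16}\in\mathcal F$. The factor $s_i$ will let us switch off an input $f_i$ whose value we cannot control. Put $\eta=2^{-13}$.

**Lemma 5** *If $\mathcal F$ is $(\tau,Q)$-good and $Q^\tau\ge3^{2^{20}}$, then $\mathcal F'$ is $(8.5\tau,Q^{1+\eta})$-good.*

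**Proof:** Let $d=2^{-16}\tau$. Each $G$ has degree at most $8d$, which is within the required bound. Fix a design $\xi$ of degree $42.5\tau$, and write $\gamma=\mathrm{cost}_{\xi,8.5\tau}(G)$.

We reveal the 32 random functions one at a time and grow a tree. Each vertex is a function $\pi$ with $\xi(\pi)\ne0$, and the root is 1. When step $j$ reveals a function $g$, put

$$\kappa_j=\max_\pi\ \mathrm{cost}_{\xi_\pi,\tau}(g),$$

where $\pi$ ranges over the current leaves. The step is *heavy* if $\kappa_j=\tau$, and *light* otherwise. Each leaf $\pi$ then receives children:

- It always receives a *default* child $\pi\,[g=b]$, where $b$ is the smallest bit for which $\xi$ is nonzero on this product. Such a bit exists because the two products sum to $\pi$.
- If the step is light, it also receives for each $b$ a *steered* child $\pi\,[g=b]\,r$, with $r\in\mathcal P_{\kappa_j}$ chosen to make $\xi$ nonzero.

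All choices depend only on what has been revealed. Every vertex has degree at most $32(d+\tau)\le33\tau$, so each $\xi_\pi$ restricts to a design of degree $5\tau$.

The order of revelation is as follows. First come $s_1,\dots,s_{16}$. Next come those $f_i$ for which the step revealing $s_i$ was heavy. Last come the remaining $f_i$. Within each group the indices increase.

The next function is always uniform in $\mathcal F$ given the past, and there are at most $3^{32}$ leaves. Thus $\mathbb E[Q^{\kappa_j}\mid\text{past}]\le3^{32}Q^{\tau/128}$. For every fixed set $J$ of steps, it follows that

$$\mathbb E\,Q^{\sum_{j\in J}\kappa_j}\le\big(3^{32}Q^{\tau/128}\big)^{|J|}.\tag{1}$$

A path through the finished tree records a bit for each of the 32 functions. Its final vertex $\pi$ vanishes unless the functions take the recorded values. If these values give $G=b$, then $\xi([G=b]\,\pi)=\xi(\pi)\ne0$. The degree of $\pi$ is at most $32d$ plus the sum of $\kappa_j$ over the steered steps. To bound $\gamma$, we exhibit such a path for each $b$.

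*Case 1: no step is heavy.* Let $J=\{13,\dots,16\}\cup\{29,\dots,32\}$, and take default children outside $J$. Steer $s_{13},\dots,s_{16}$ to 1. After step 28 the first twelve inputs of $F$ are determined. By (F1), we can steer $f_{13},\dots,f_{16}$ to obtain $G=b$. Hence $\gamma\le32d+\sum_{j\in J}\kappa_j$. This sum is at most $8\tau$, so

$$(1+\eta)\gamma\le\sum_{j\in J}\kappa_j+8\eta\tau+64d=\sum_{j\in J}\kappa_j+\frac{\tau}{512}.\tag{2}$$

*Case 2: between one and eight steps are heavy.* Let $H$ be the set of $i$ for which $s_i$ or $f_i$ was revealed at a heavy step, so $|H|\le8$. If the step for $s_i$ is heavy, take the default child at both $s_i$ and $f_i$. If it is light, steer $s_i$ to 0 when $i\in H$ and to 1 otherwise.

Before the last group of steps begins, the product $s_if_i$ is then determined for every $i\in H$. By (F2), we can steer the $f_i$ with $i\notin H$ to obtain $G=b$, taking default children at the other remaining steps. No heavy step was steered, so

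$$\gamma\le32d+\sum_{j=1}^{32}\kappa_j-\tau\le\sum_{j=1}^{32}\kappa_j-\frac\tau2.$$

*Case 3: at least nine steps are heavy.* Then $\gamma\le8.5\tau\le\sum_j\kappa_j-\tau/2$ directly.

In Cases 2 and 3 we also have $\eta\gamma\le8.5\eta\tau\le\tau/4$, and therefore

$$(1+\eta)\gamma\le\sum_{j=1}^{32}\kappa_j-\frac\tau4.\tag{3}$$

One of (2) and (3) always holds. Applying (1) to each gives

$$\mathbb E\,Q^{(1+\eta)\gamma}\le3^{256}Q^{33\tau/512}+3^{1024}\le Q^{34\tau/512}\le\big(Q^{1+\eta}\big)^{8.5\tau/128}.$$

The middle inequality uses $Q^{\tau/512}\ge3^{2048}$. ■

### 4.4 Completing the reduction

**Proof of Theorem 2:** Apply the gadget $h$ times to $\mathcal F_0$, where $h$ is a constant chosen below. The resulting list has polynomial length and serves as $I$. Put

$$\tau=8.5^h\tau_0,\qquad Q=Q_0^{(1+\eta)^h},\qquad D=5\tau,\qquad N=\dim\mathcal P_D.$$

Fix a setting $a_0$. A *monomial* is a product of indicators $[\sigma_v=a]$ with $a\ne a_0$ and distinct blocks $v$. The monomials with at most $D$ factors form a basis of $\mathcal P_D$, in which we let $e$ be the constant 1. We have $m\le N\le m^{B\tau}$ for a constant $B$ independent of $h$.

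For $f\in I$, let $A_f^b$ be a maximal linearly independent subset of the following functions:

- $[f=b]\,r$, for monomials $r$ of degree at most $\tau$;
- $pr$, for axioms $p$ and monomials $r$ of degree at most $D-1$.

These functions take values in $\{-1,0,1\}$. By inclusion–exclusion, each coefficient in the monomial basis is a signed sum of at most $2^D\le N$ such values. All the lists can be computed in polynomial time.

If $\varphi$ is satisfiable, take $\sigma\in\Omega$ at which the axioms vanish, and let $w$ list the values of the monomials at $\sigma$. The inner product with $w$ is evaluation at $\sigma$, and is 0 or 1 on each listed vector. It annihilates $A_f^b$ when $b\ne f(\sigma)$. It does not when $b=f(\sigma)$, because the span contains $[f=b]$. This proves (a).

If $\varphi$ is unsatisfiable, then $I$ is $(\tau,Q)$-good by Lemmas 4 and 5. (At every stage, the quantity $Q^\tau$ in Lemma 5 is at least $m^{1/3}$.) Suppose $J$ is nonempty and the span of $\bigcup_{f\in J}A_f^b$ omits $e$. Then some functional vanishes on this span and has $\xi(1)=1$. It is a design of degree $D$ under which every $f\in J$ has cost $\tau$. By Markov's inequality,

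$$\frac{|J|}{|I|}\le Q^{-\tau/2}\le N^{-(1+\eta)^h/(6B\tau_0)}.$$

Choosing $h$ with $(1+\eta)^h\ge6B\tau_0K$ proves (b). ■

## 5 CONSEQUENCES FOR WIDE NETWORKS

### 5.1 Threshold nodes

Unless NP = RP, no randomized polynomial-time algorithm can take Boolean examples consistent with the 3-Node Network and return a fitting two-layer network of output weight at most $n^c$. Running such an algorithm on the examples of Theorem 1, and checking its answer, would put satisfiability in BPP and hence in RP.

### 5.2 Sigmoid nodes and squared error

Consider real-valued networks $\Phi=\sum_j\alpha_jh_j$ with real coefficients and $\sum_j|\alpha_j|\le n^c$. Let each $h_j$ be a monotone function, with values in $[-1,1]$, of an arbitrary linear form. This includes constants, threshold nodes and sigmoids.

**Corollary 1** *In case (a) of Theorem 1, such a network with two nonconstant hidden nodes has mean squared error 0. Whenever the conclusion of (b) holds, every such network has mean squared error at least $1-2/n$.*

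**Proof:** In case (a), exactly one of the two hidden nodes of the AND network rejects each negative example, so $y=h_1+h_2-1$.

In case (b), $h_j$ is the average of $\operatorname{sign}(h_j-t)$ over $t\in[-1,1]$, and hence an average of threshold functions. The mean of $y\Phi$ is therefore at most $1/n$. Now use $(y-\Phi)^2\ge1-2y\Phi$. ■

For comparison, the constant zero has error 1.

### 5.3 Large output weights

Blum and Rivest (1992, Theorem 5) fit any data consistent with 3NX in polynomial time, by running linear programming on products of pairs of inputs. For Boolean inputs these products are threshold functions, so the result is a two-layer network with $O(n^2)$ hidden nodes.

For 3NX data, then, the bound on the output weights cannot be removed. Quadratic width makes training easy if the output weights may be large. By Theorem 1, no polynomial width does so if they are polynomially bounded, unless NP = RP.

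## 6 EXHAUSTIVE SEARCH IS OPTIMAL

We return to the 3-Node Network itself. The Exponential Time Hypothesis and the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) give a constant $\delta_0>0$ such that 3-SAT cannot be decided in time $O(2^{\delta_0\nu})$. Here $\nu$ counts variables and clauses together.

**Theorem 3** *Assume the Exponential Time Hypothesis. There is $\delta>0$ with the following property. Let $g$ be any polynomial-time computable integer function with $1\le g(n)\le n$ and $g(n)\le g(n+1)\le2g(n)$. Whether the 3-Node Network fits a set of at most $n2^{g(n)}$ examples on $n$ Boolean inputs can be decided in time $2^{O(ng(n))}$, but not in time $O(2^{\delta ng(n)})$.*

In particular, the exponent is of order $n\log n$ for $n^2$ examples, and of order $n^2$ in the worst case. The reduction stores about $g(n)$ bits of an assignment in each of $\Omega(n)$ weights, where the Blum–Rivest reduction stores one. Appendix A gives the proof.

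## 7 CONCLUSIONS

The difficulty of fitting Boolean data generated by three nodes survives every polynomial increase in the width of a two-layer network with polynomially bounded output weights. With no increase in width, exhaustive search is essentially optimal.

We do not know whether the reduction of Theorem 1 can be made deterministic. Nor do we know whether, for data generated with an AND output, hardness extends to unrestricted output weights. By Section 5.3, that would require different examples from ours.

## APPENDIX A

**Proof of Theorem 3:** Write $g=g(n)$. By Sauer's lemma, threshold nodes divide the examples in $2^{O(ng)}$ ways. These divisions can be listed by adding one example at a time and testing both extensions with linear programming. Trying every pair with every output node gives the upper bound.

For the lower bound, take a 3-SAT instance of size $\nu$ and a large absolute constant $C$. Let $n$ be least with $ng(n)\ge C\nu$. Then $ng\le4C\nu$. Put $r=\lceil g/100\rceil$ and $q=8^r$.

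Divide the variables into groups of $r$, and do the same with the clauses, allowing one smaller group of each kind. Give each group a set of *allowed values* in $\{0,\dots,q^2-1\}$:

- For a variable group, encode its assignments by distinct integers below $q$.
- For a clause group, encode by distinct multiples of $q$ the assignments to its at most $3r$ variables that satisfy its clauses.

An allowed value $a$ of a clause group and an allowed value $b$ of a variable group *conflict* if they disagree on a variable. Note that $a+b$ determines $(a,b)$. The formula is satisfiable exactly when every group $i$ can be given an allowed value $\sigma_i$ with no conflicts.

Create two inputs $p,p'$, and two inputs $e_i,e_i'$ for each group. We identify inputs with unit vectors. For each of the two kinds of group, create two registers of $6r+1$ inputs, shared by all groups of that kind. Let $u_i(a)$ be $e_i$ together with $a$ written in binary in the first register of its kind. Let $t_i(a)$ be $e_i'$ together with $a$ in the second.

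- The positive examples are $0$ and $p+p'$, and, for each group $i$, the points $t_i(q^2)+p$, $t_i(0)+p'$, $u_i(a)+t_i(a)$ and $u_i(a)+t_i(a+1)$, for $0\le a<q^2$.
- The negative examples are $p$ and $p'$; all $t_i(a)$ with $0\le a\le q^2$; all $u_i(a)$ with $a<q^2$ not allowed; and all $u_i(a)+u_j(b)$ with $a,b$ in conflict.

The summands always have disjoint supports, so the examples are Boolean. On three further inputs, add the gadget of Blum and Rivest: positive points $101,011$ and negative points $100,010,001,111$, with zeros elsewhere. They show that, with the origin positive, it forces a fitting 3-Node Network to accept an intersection of two halfspaces.

We have used at most $2\nu/r+24r+13$ inputs and $O(\nu q^2)$ examples. For large $C$ and $\nu$, these are at most $n$ and $n2^g$. Pad with unused inputs to reach $n$.

($\Rightarrow$) Given conflict-free values $\sigma_i$, let node $k$ accept when $\ell_k(x)>-1$, and take the AND of the two nodes. Choose the linear forms so that

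$$\ell_1(u_i(a))=2(\sigma_i-a)+\tfrac14,\qquad \ell_2(u_i(a))=2(a-\sigma_i)+\tfrac14,$$
$$\ell_1(t_i(a))=-\ell_2(t_i(a))=2(a-\sigma_i)-1,$$
$$\ell_1(p)=\ell_2(p')=-1,\qquad \ell_2(p)=\ell_1(p')=2q^2.$$

The registers supply the terms $\pm2a$, and the weights of $e_i,e_i'$ supply the rest. On the gadget use weights $(1,1,-1)$ and $(-1,-1,1)$.

Both forms are at least $-\frac34$ on every positive example. On $t_i(a)$ they are opposite odd integers, so one is at most $-1$. On a disallowed value or a conflict, one is at most $-\frac32$, because $a\ne\sigma_i$ or $a+b\ne\sigma_i+\sigma_j$, respectively. On each remaining negative example, one form equals $-1$.

($\Leftarrow$) Suppose a network fits. By the gadget, after perturbing and scaling we may assume that it accepts exactly when $\ell_1>-1$ and $\ell_2>-1$, for linear forms $\ell_1,\ell_2$. Say node $k$ *cuts* $x$ if $\ell_k(x)\le-1$. We repeatedly use one observation: if node $k$ cuts $x$ and $x+x'$ is a positive example, then $\ell_k(x')>0$.

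First, no node cuts both $p$ and $p'$. Say node 1 cuts $p$ and node 2 cuts $p'$. Then node 1 does not cut $t_i(q^2)$. Node 2 does not cut $t_i(0)$, so node 1 does.

Let $\sigma_i<q^2$ be the largest $a$ for which node 1 cuts $t_i(a)$. Node 2 must cut $t_i(\sigma_i+1)$. By the observation, both forms are positive on $u_i(\sigma_i)$, and hence on every sum $u_i(\sigma_i)+u_j(\sigma_j)$. None of these points can be a negative example. The values $\sigma_i$ are therefore allowed and free of conflicts.

Since $g\le\sqrt{4C\nu}$, the reduction takes time $2^{O(\sqrt\nu)}$. A training algorithm with time $O(2^{\delta ng})$, where $\delta=\delta_0/(4C)$, would thus decide 3-SAT in time $O(2^{\delta_0\nu})$. ■
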